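\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Rigidity of nested scalar Gersho quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gersho quantizer divides the line into intervals which contribute equally to the $r$-th power distortion. We ask for which distributions these quantizers are nested. Let $r>1$ and let $\mu$ be non-atomic with finite $r$-th moment; no regularity is assumed. We prove that, for all large $n$, every codecell of level $n$ splits into two codecells of level $2n$ and into three of level $3n$ if and only if $\mu$ has a density $P^{-(1+r)/2}$ on a compact interval, where $P$ is a positive polynomial of degree at most two. If $\mu$ is not singular, the condition at level $2n$ suffices. For these distributions the Gersho quantizers are optimal at every level and have a closed form. For every other density which is smooth and positive on a compact supporting interval, repeated bisection into cells of equal distortion is not asymptotically optimal, and the relative excess distortion of the Gersho quantizers has exact order $n^{-4}$.
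\end{abstract}

\section{Introduction and notation}

Let $r>1$ and let $\mu$ be a Borel probability measure on $\R$. An $n$-level quantizer is a Borel map $q:\R\to\R$ with $n$ values. The values are its codepoints, their preimages are its codecells, and its distortion is
\[
D(\mu,q,r)=\int|x-q(x)|^r\,d\mu(x).
\]
We write $D_{n,r}(\mu)$ for the least distortion attainable with at most $n$ levels. Let $h$ be the density of the absolutely continuous part of $\mu$, and put
\[
L=\int h^{1/(1+r)}\,dx,\qquad Q=2^{-r}(1+r)^{-1},\qquad C_0=QL^{1+r}.
\]
If $\mu$ has a finite moment of some order greater than $r$, then Zador's theorem \cite[Theorem 6.2]{GL} states that
\begin{equation}\label{zador}
n^rD_{n,r}(\mu)\to C_0 .
\end{equation}
For $0<L<\infty$, quantizers whose distortions behave like $C_0n^{-r}$ at level $n$ are called asymptotically optimal.

Two rules for designing such quantizers go back to Panter and Dite \cite{PD}. The first gives all codecells the same integral of $h^{1/(1+r)}$. The second, emphasized by Gersho \cite{Ge} and justified asymptotically for a large class of densities in \cite{DFP}, gives them the same distortion. Kreitmeier \cite{Kr} studied the quantizers which obey the second rule exactly, and named them after Gersho.

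The introduction of \cite{Kr} also proposes a way to compute them: pass from level $n$ to level $2n$ by cutting each codecell into two parts of equal distortion. The same nesting is invoked in the proof of the main theorem there. However, this operation equalizes only the two children of each parent. Nothing forces the children of different parents to agree. This leads to our question: \emph{for which distributions are the Gersho quantizers nested?}

The answer is a finite-dimensional family, which we call the distributions of Student type. In section two we show that for this family both rules coincide and give the optimal quantizer at every level. In section three we prove the converse, our main result (Theorem \ref{main}). Among all non-atomic distributions with finite $r$-th moment, only those of Student type have Gersho quantizers which are nested under doubling and tripling of all large levels. Among the non-singular ones, doubling suffices. We assume neither a density nor a connected or bounded support. Section four treats smooth densities outside the family. It shows that bisection misses the constant $C_0$, for instance for the Gaussian distribution (Theorem \ref{bisect}). For smooth positive densities on a compact interval it also determines the leading term of the loss of Gersho quantizers against optimal ones (Theorem \ref{price}). The last section contains remarks and open cases.

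From now on $\mu$ is non-atomic and has a finite $r$-th moment. We identify quantizers which agree $\mu$-almost everywhere. Optimal quantizers exist, and their codecells may be taken to be intervals \cite[Lemma 3.1, Theorems 4.1 and 4.12]{GL}. We therefore consider only quantizers with interval codecells in which each codepoint minimizes the distortion of its cell.

\begin{definition}
The $n$-level Gersho quantizer $q_n$ is the quantizer whose $n$ codecells have the same distortion, denoted by $e_n$. To bisect a quantizer is to cut each codecell into two intervals of equal distortion. We write $q_{n,k}$ for the result of bisecting $q_n$ a total of $k$ times.
\end{definition}

Existence is proved in \cite[Proposition 2.5]{Kr}, and uniqueness is recalled in Lemma \ref{thresholds}. Applied to conditional distributions, these facts show that bisection is well defined.

\begin{definition}
We say that $\mu$ is of Student type if it is carried by a compact interval and has there the density $P^{-(1+r)/2}$, where $P$ is a polynomial of degree at most two which is positive on that interval.
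\end{definition}

Examples are the uniform distributions and the truncations to compact intervals of Student's $t$-distribution with $r$ degrees of freedom. So are the densities proportional to $x^{-(1+r)}$, $x^{-(1+r)/2}$ or $(1-x^2)^{-(1+r)/2}$ on compact intervals which avoid their singularities.

\begin{remark}
Optimal quantizers are known explicitly for few distributions; see \cite{GL}, and \cite{FP} for recursive solutions for exponential and power laws. For the design of nested quantizers see \cite{Li} and its references. The Student distribution with $r$ degrees of freedom appears in a related identity: for integer $r$ its $L_r$-quantiles are its quantiles \cite{BBP}.

The closest rigidity theorem known to us is geometric. If a $C^2$ convex curve has a parametrization in which the area cut off by a chord depends only on the difference of the parameters, then it is a conic. This is the area version of a theorem of Poritsky \cite{Po}; see \cite[Theorem 1.13]{Gl} and \cite{AT}. The Taylor expansion in Lemma \ref{liouville} is in the spirit of those proofs. Our hypothesis, however, concerns only countably many intervals and includes no smoothness, and most of the work goes into these two points. For this we adapt the blow-up method of regularity theory (cf.\ \cite{Si}). The expansions of section four have analogues for polygons approximating convex curves \cite{Lu,BBN}.
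\end{remark}

\section{Gersho quantizers for distributions of Student type}

It is convenient to measure position by mass. For a nondecreasing, $r$-integrable function $Y$ and $I=[a,b]$ with $a<b$, let
\[
W_Y(I)=W_Y(a,b)=\min_{c\in\R}\int_a^b|Y(u)-c|^r\,du .
\]
By strict convexity the minimizer $c(I)=c(a,b)$ is unique and continuous in $(a,b)$. Clearly $W_Y$ is superadditive. Part (a) of the next lemma is the known quadrangle inequality (cf.\ \cite{WZ}).

\begin{lemma}\label{basic}
Write $W=W_Y$, and let $a<a'<b'<b$.
\begin{itemize}
\item[(a)] $W(a,b')+W(a',b)\le W(a,b)+W(a',b')$.
\item[(b)] $W(a,b)\ge\min(a'-a,b-b')\,2^{-r}(Y(b')-Y(a'))^r$.
\item[(c)] If $W(a,b)>0$, then $Y(a+)<c(a,b)<Y(b-)$. At interior points of the domain, the one-sided derivatives are
\[
\partial_b^\pm W=(Y(b\pm)-c(a,b))^r,\qquad \partial_a^\pm W=-(c(a,b)-Y(a\pm))^r .
\]
\item[(d)] Let $I_1,I_2,I_3$ be consecutive intervals, in either order. Put $\alpha^r=W(I_1\cup I_2)$ and $\beta^r=W(I_2\cup I_3)$. Then
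\[
W(I_1\cup I_2\cup I_3)\le\beta^r+\big(\alpha+(|I_1|/|I_2|)^{1/r}(\alpha+\beta)\big)^r .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) By symmetry assume $c(a,b)\le c(a',b')$. Use the first point on $[a,b']$ and the second on $[a',b]$, and note that on $(b',b)$ the second is at least as close to $Y$.

(b) Any $c$ is at distance at least $(Y(b')-Y(a'))/2$ from $Y$ throughout $(a,a')$ or throughout $(b',b)$.

(c) The first claim follows from $\int_a^b\sgn(Y-c)|Y-c|^{r-1}du=0$ at $c=c(a,b)$. Moreover, $W(a,b+\delta)-W(a,b)$ lies between the values of $\int_b^{b+\delta}|Y-c|^rdu$ at $c=c(a,b)$ and $c=c(a,b+\delta)$. The other endpoint is treated alike.

(d) Let $c=c(I_2\cup I_3)$ and $c'=c(I_1\cup I_2)$. Minkowski's inequality on $I_2$ gives $|I_2|^{1/r}|c-c'|\le\alpha+\beta$. Now use $c$ on all three intervals and apply Minkowski's inequality on $I_1$.
\end{proof}

Let $F$ and $X$ be the distribution function and the quantile function of $\mu$. Then $X$ is strictly increasing, and the codecell corresponding to $I\subset[0,1]$ has distortion $W_X(I)$. The function $W_X$ is continuous and strictly increasing under proper inclusion. Thus $q_n$ is described by points $0=u_{0,n}<\dots<u_{n,n}=1$ with $W_X(u_{i-1,n},u_{i,n})=e_n$. We also call these subintervals of $[0,1]$ codecells.

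\begin{lemma}\label{thresholds}
The points $u_{i,n}$ are unique. We have $e_{n+1}<e_n$ and
\[
u_{i,n+1}<u_{i,n}<u_{i+1,n+1}\qquad(0<i<n).
\]
Moreover $\max_i(u_{i,n}-u_{i-1,n})\to0$.
\end{lemma}
\begin{proof}
Compare two partitions with constant distortions $e\le e'$ per cell. By induction from the left, the $i$-th point of the first is at most the $i$-th point of the second, and strictly smaller if $e<e'$. This gives uniqueness, $e_{n+1}<e_n$, and the first inequality. Induction from the right gives the second. Finally $e_n\le e_1/n$ by superadditivity, whereas $W_X$ is bounded away from zero on intervals of any fixed length.
\end{proof}

A \emph{pair} on an interval is a couple $p=(\phi,U)$ of strictly increasing functions with $U$ continuous. Its distortion function is
\[
V(s,t)=\min_c\int_s^t|\phi-c|^r\,dU=W_{\phi\circ U^{-1}}(U(s),U(t)).
\]
We call $p$ a \emph{model} if, for some constants $\kappa\in\R$ and $B>0$,
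\begin{equation}\label{model}
\phi'=g>0,\qquad g''=\kappa g,\qquad U'=Bg^{-r}.
\end{equation}
Increasing affine changes of the variable, of $\phi$ or of $U$ take models to models. Define
\[
\sigma_\kappa(\ell)=\frac{\tanh(\sqrt\kappa\,\ell/2)}{\sqrt\kappa},\qquad w_\kappa(\ell)=\int_0^\ell\sigma_\kappa(x)^r\,dx .
\]
Here $\sigma_0(\ell)=\ell/2$. For $\kappa<0$ the formula reads $\tan(\sqrt{-\kappa}\,\ell/2)/\sqrt{-\kappa}$, and positivity of $g$ on an interval of length $\ell$ ensures $\sqrt{-\kappa}\,\ell<\pi$. The function $w_\kappa$ is strictly convex, and
\begin{equation}\label{wexp}
w_\kappa(\ell)=Q\ell^{1+r}\big(1-b_r\kappa\ell^2+O(\ell^4)\big),\qquad b_r=\frac{r(r+1)}{12(r+3)} .
\end{equation}

\begin{lemma}\label{exact}
For a model and $s<t$ we have
\begin{equation}\label{trap}
\phi(t)-\phi(s)=\sigma_\kappa(t-s)\,(g(s)+g(t))
\end{equation}
and $V(s,t)=Bw_\kappa(t-s)$. The minimizing constant is
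\[
\gamma=\frac{\phi(s)g(t)+\phi(t)g(s)}{g(s)+g(t)}.
\]
\end{lemma}
\begin{proof}
Identity \eqref{trap} is linear in $g$, and is immediate for the solutions which are even or odd about $(s+t)/2$. With $\sigma=\sigma_\kappa(t-s)$ it gives
\[
\gamma=\phi(s)+\sigma g(s)=\phi(t)-\sigma g(t).
\]
Hence $\partial_t\gamma=\sigma'g(s)$ and $\partial_s\gamma=\sigma'g(t)$.

Introduce the coordinate $z=\int dt/g$, and move $s$ and $t$ towards each other at unit speed in $z$. Then $\gamma$ stays constant, and $y=(\phi-\gamma)/g$ takes opposite values at the two moving points. So $y$ is an odd function of $z$ about the midpoint of the original interval. Therefore
\[
\int_s^t\sgn(\phi-\gamma)|\phi-\gamma|^{r-1}\,dU=B\int\sgn(y)|y|^{r-1}\,dz=0,
\]
and $\gamma$ is the minimizer. Lemma \ref{basic}(c) now yields $\partial_tV=B\sigma_\kappa(t-s)^r$.
\end{proof}

\begin{proposition}\label{student}
\emph{\textbf{(Exact optimality)}}
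Let $\mu$ be of Student type and put $\kappa=P''/2$. For every $n$, the quantizer $q_n$ is the unique optimal $n$-level quantizer. Its codecells divide the support into parts with equal integrals of $P^{-1/2}=h^{1/(1+r)}$. The codepoint of a cell $[x,y]$ is
\[
\frac{x\sqrt{P(y)}+y\sqrt{P(x)}}{\sqrt{P(x)}+\sqrt{P(y)}},
\qquad\text{and}\qquad D_{n,r}(\mu)=n\,w_\kappa(L/n).
\]
\end{proposition}
\begin{proof}
Let $\phi$ on $[0,L]$ be the inverse of a primitive of $P^{-1/2}$, and let $U=F\circ\phi$. Then $g=\phi'=\sqrt{P\circ\phi}$ satisfies
\begin{equation}\label{Pg}
g'=\tfrac12P'\circ\phi,\qquad g''=\tfrac12(P''\circ\phi)\,g,\qquad U'=g^{-r}.
\end{equation}
So $(\phi,U)$ is a model with $B=1$. A partition of $[0,L]$ with lengths $\ell_i$ has distortion $\sum_i w_\kappa(\ell_i)$. Equal lengths give equal summands and, by strict convexity, the unique minimum.
\end{proof}

For example, the thresholds for a truncation of the density proportional to $(1+x^2)^{-(1+r)/2}$ are the hyperbolic sines of an arithmetic progression.

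\section{Rigidity of nested Gersho quantizers}

We shall reduce nestedness to the following property, which says that a single compander produces the Gersho quantizers of all large levels.
\begin{itemize}
\item[(C)] There is an increasing homeomorphism $U$ of $[0,1]$ such that $u_{i,n}=U(i/n)$ for all large $n$ and all $0\le i\le n$.
\end{itemize}
Up to and including Proposition \ref{rigid} we assume (C), and consider the pair $p=(\phi,U)$ with $\phi=X\circ U$ on $(0,1)$. Its distortion function equals $e_n$ on each \emph{grid interval} $[i/n,(i+1)/n]$ with $n$ large. Our aim is to show that $p$ is a model.

The plan is as follows. Under magnification near an irrational point, the grid intervals become dense among all intervals. This first shows that $p$ is almost affine on small scales. A linearization then shows that its distance from the models decays so fast that $p$ is a model near that point. The remaining rational points are removed at the end.

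In the following lemmas $\tau\in(0,1)$ is irrational, $t_j\to\tau$, and $0<\rho_j\to0$.

\begin{lemma}\label{sample}
For all $a\in\R$ and $\ell>0$ there are integers $i_j,n_j$ such that
\[
(i_j/n_j-t_j)/\rho_j\to a,\qquad 1/(n_j\rho_j)\to\ell .
\]
\end{lemma}
\begin{proof}
Given $\varepsilon>0$, choose $K$ such that $\tau,2\tau,\dots,K\tau$ are $\varepsilon$-dense modulo one. For large $j$, any $K$ consecutive multiples of $t_j+a\rho_j$ are then $2\varepsilon$-dense. Hence some $n$ within distance $K$ of $1/(\ell\rho_j)$ brings $n(t_j+a\rho_j)$ within $2\varepsilon$ of an integer. Let $\varepsilon$ tend to zero slowly with $j$.
\end{proof}

The next lemma identifies the limits which will arise.

\begin{lemma}\label{liouville}
Let $\hat U:\R\to\R$ be strictly increasing and let $Y$ be nondecreasing on $(\inf\hat U,\sup\hat U)$. Suppose that
\[
W_Y(\hat U(s),\hat U(t))=w(t-s)\qquad(s<t),
\]
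where $w$ is positive and convex on $(0,\infty)$, $w(0+)=0$, and $w(\ell)/\ell$ is unbounded. Then $\hat U$ and $Y$ are affine.
\end{lemma}
\begin{proof}
Since $w$ is continuous and $W_Y(\hat U(s),\cdot)$ is strictly increasing by Lemma \ref{basic}(c), the function $\hat U$ has no jumps. Put $\hat\phi=Y\circ\hat U$ and $c_{s,t}=c(\hat U(s),\hat U(t))$. Given $t$, choose $s<t<s'$ such that $w$ is differentiable at $t-s$ and $s'-t$. Lemma \ref{basic}(c) shows that $\hat U$ has one-sided derivatives at $t$, with
\begin{equation}\label{onesided}
\hat U'_\pm(t)=\frac{w'(t-s)}{(\hat\phi(t\pm)-c_{s,t})^r}=\frac{w'(s'-t)}{(c_{t,s'}-\hat\phi(t\pm))^r}\in(0,\infty).
\end{equation}
If $\hat\phi$ jumped at $t$, the first expression would give $\hat U'_+<\hat U'_-$ and the second the opposite. So $\hat\phi$ is continuous and $\hat U$ is differentiable. Consequently $w$ is differentiable, hence $C^1$ by convexity, and $\hat U'$ is continuous. With $g=(\hat U')^{-1/r}$ and $\sigma=(w')^{1/r}$, relation \eqref{onesided} gives
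\[
\hat\phi(t)-\hat\phi(s)=\sigma(t-s)\,(g(s)+g(t)).
\]

This equation is linear and translation invariant in $(\hat\phi,g)$, so it persists under mollification. We may thus assume that $\hat\phi$ and $g>0$ are smooth. Taking $s,t=m\mp\ell/2$ shows that $\sigma$ extends to a smooth odd function $\alpha\ell+\beta\ell^3+\cdots$. Comparing the coefficients of $\ell$ and $\ell^3$ gives $\hat\phi'=2\alpha g$, so that $\alpha>0$, and $g''=\kappa g$ with $\kappa=-12\beta/\alpha$. By \eqref{trap}, $\sigma=2\alpha\sigma_\kappa$.

Positivity of $g$ on $\R$ excludes $\kappa<0$. If $\kappa>0$, then $w'$ is bounded, contrary to the assumption. So $g$ is affine and positive on $\R$, hence constant, and $\hat\phi$ is affine. As the mollifier was arbitrary, the same holds for the original functions.
\end{proof}

For a strictly increasing function $f$ let
\[
R_f(t,\ell)=\log\frac{f(t+\ell)-f(t)}{f(t)-f(t-\ell)},
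\]
and put $R_p=(R_\phi,R_U)$. We write $\|\cdot\|_J$ for the supremum, over all $[t-\ell,t+\ell]\subset J$, of the maximum norm.

\begin{lemma}\label{flat}
We have $e_n=O(n^{-1-r})$ and $\|R_p\|_{[t_j-\rho_j,t_j+\rho_j]}\to0$.
\end{lemma}
\begin{proof}
For large $n$, at least $n/3$ grid intervals lie in $[1/4,3/4]$. On one of them the increments of $U$ and $\phi$ are both $O(1/n)$. This proves the first claim.

For the second it suffices to show that $R_p(t_j,\rho_j)\to0$ along a subsequence, because the sequences $t_j,\rho_j$ are arbitrary. Let $\omega$ be the increasing piecewise linear function on $(0,1]$ with $\omega(1/n)=e_n$. Put $V_j(s,t)=V(t_j+s\rho_j,t_j+t\rho_j)$. By Lemma \ref{sample} and monotonicity, if $0<\ell'<t-s<\ell''$, then
\begin{equation}\label{sandwich}
\omega(\ell'\rho_j)\le V_j(s,t)\le\omega(\ell''\rho_j)\qquad\text{for large }j .
\end{equation}
We proceed in three steps.

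\smallskip\noindent
1. Along a subsequence, $V_j(s,t)/\omega(\rho_j)\to w(t-s)$ with $w$ convex.

Take four consecutive intervals of length $\rho$ starting at $\tau$, and consider their images under $U$. Let $I_2$ be the longer of the two middle images, $I_1$ the other one, and $I_3$ the remaining neighbour of $I_2$. Lemma \ref{basic}(d) and \eqref{sandwich} give
\[
\omega(2.9\rho)\le(1+3^r)\,\omega(2.1\rho)\qquad\text{for small }\rho .
\]
By Helly's theorem we may therefore assume that $\omega(\ell\rho_j)/\omega(\rho_j)\to w(\ell)\in(0,\infty)$ for all $\ell>0$. By \eqref{sandwich} the asserted convergence holds whenever $w$ is continuous at $t-s$. Lemma \ref{basic}(a) then gives
\[
w(y+x)-w(y)\le w(y'+x)-w(y')\qquad(0<y<y',\ x>0),
\]
provided the four arguments are points of continuity. A jump of $w$ would thus preclude continuity at every later point. So $w$ is continuous, and hence convex. Superadditivity gives $w(0+)=0$.

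\smallskip\noindent
2. If $w(\ell)/\ell$ is unbounded, then $w(\ell)=\ell^{1+r}$ and $R_p(t_j,\rho_j)\to0$ along a subsequence.

Let $m_j=U(t_j+\rho_j)-U(t_j)$, and define
\begin{align*}
U_j(s)&=\big(U(t_j+s\rho_j)-U(t_j)\big)/m_j,\\
Y_j(v)&=(m_j/\omega(\rho_j))^{1/r}\big(X(U(t_j)+m_jv)-X(U(t_j))\big).
\end{align*}
Then $W_{Y_j}(U_j(s),U_j(t))=V_j(s,t)/\omega(\rho_j)$.

Fix two adjacent intervals, in either order, of lengths $x$ and $y$. Suppose that the ratio of the increment of $U_j$ on the first to that on the second tends to zero along a subsequence. Lemma \ref{basic}(d) then gives $w(x+y+z)\le w(y+z)+w(x+y)$ for all $z>0$. So $w$ grows at most linearly, which is excluded.

All such ratios are therefore bounded above and away from zero. Hence a subsequence of $U_j$ converges pointwise to a strictly increasing $\hat U:\R\to\R$. By Lemma \ref{basic}(b), the $Y_j$ are locally uniformly bounded on $(\inf\hat U,\sup\hat U)$. We may assume that they converge pointwise there to some $Y$. Dominated convergence gives $W_Y(\hat U(s),\hat U(t))=w(t-s)$.

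By Lemma \ref{liouville}, $\hat U$ and $Y$ are affine, and they are not constant. As $w(1)=1$, we get $w(\ell)=\ell^{1+r}$. Monotone functions with a continuous limit converge locally uniformly, so $R_p(t_j,\rho_j)\to0$.

\smallskip\noindent
3. The hypothesis of step 2 always holds.

The continuous function $\psi(\rho)=\omega(\rho)/\rho^r$ tends to zero as $\rho\to0$, by the first claim. Call $\rho$ a record if $\psi(\rho)=\min_{[\rho,1]}\psi$. There are arbitrarily small records. Along records tending to zero, every limit $w$ satisfies $w(\ell)\ge\ell^r$ for $\ell\ge1$, so $w(\ell)=\ell^{1+r}$ by step 2. Hence $\psi(\ell\rho)/\psi(\rho)\to\ell$ along the records, uniformly for $\ell\in[1/2,1]$.

For a small record $\rho$, the minimum of $\psi$ on $[\rho/2,\rho]$ is thus attained in $[\rho/2,3\rho/4]$, at another record. Consequently $[\rho,2\rho]$ contains a record for every small $\rho$. This gives $w(\ell)\ge(\ell/2)^r$ for $\ell\ge2$ and every limit $w$.
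\end{proof}

If $\|R_f\|_J\le\log2$, then each half of a subinterval of $J$ carries between one third and two thirds of the increment of $f$ on that subinterval. In particular $\phi$ is continuous near $\tau$. Next we compute the first variation of the distortion function.

\begin{lemma}\label{variation}
Let $p_j$ and $p_j^0$ be pairs on $[-1,1]$ with distortion functions $V_j$ and $V_j^0$, and let $0<M_j\to0$. Suppose that $p_j^0\to(\id,\id)$ in $C^1$, and that $(p_j-p_j^0)/M_j$ converges uniformly to a continuous limit $(\xi,\eta)$. If $J_j\subset[-1,1]$ are intervals tending to $[m-a,m+a]$ with $a>0$, then $(V_j(J_j)-V_j^0(J_j))/M_j$ tends to
\[
\mathcal L(m,a)=a^r\big(\eta(m+a)-\eta(m-a)\big)+r\int_{-a}^a\sgn(x)|x|^{r-1}(\xi-\eta)(m+x)\,dx .
\]
If $\xi$ and $\eta$ are $C^1$, then
\begin{equation}\label{Lsmooth}
\mathcal L(m,a)=\int_{-a}^a\big((a^r-|x|^r)\,\xi'(m+x)+|x|^r\eta'(m+x)\big)\,dx .
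\end{equation}
\end{lemma}
\begin{proof}
Let $Y_j=\phi_j\circ U_j^{-1}$ and $Y_j^0=\phi_j^0\circ(U_j^0)^{-1}$. Extend the latter affinely to a $C^1$ function on $\R$. Since $(Y_j^0)'\to1$ uniformly, we have
\[
(Y_j-Y_j^0)\circ U_j=M_j(\xi-\eta+o(1))
\]
uniformly. On $I=U_j(J_j)$, the difference $W_{Y_j}(I)-W_{Y_j^0}(I)$ lies between the values of $\int_I(|Y_j-c|^r-|Y_j^0-c|^r)\,du$ at the two minimizers. Both minimizers tend to $m$, and $|\cdot|^r$ is $C^1$. This gives the integral term.

By Lemma \ref{basic}(c), moving the endpoints from $U_j^0(J_j)$ to $I$ in $W_{Y_j^0}$ gives the boundary term. Formula \eqref{Lsmooth} follows by partial integration.
\end{proof}

To \emph{normalize} a pair on a compact interval is to make increasing affine changes after which the interval is $[-1,1]$ and both components fix $\pm1$. This leaves $R_p$ unchanged apart from the change of variable.

The normalized models $p_\theta$ are indexed by $\theta=(\beta,\kappa)$, where $\beta=g'(0)/g(0)$. Near $\theta=0$ they depend smoothly on $(x,\theta)$, and $p_0=(\id,\id)$. The derivative of $\theta\mapsto p_\theta$ at $0$, in the direction $(\beta,\kappa)$, is
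\begin{equation}\label{tangent}
(\xi,-r\xi),\qquad \xi(x)=\beta(x^2-1)/2+\kappa(x^3-x)/6 .
\end{equation}
Every polynomial of degree at most three which vanishes at $\pm1$ has this form. Since $R_{p_\theta}(t,\ell)$ is smooth and vanishes at $\ell=0$, we also have
\begin{equation}\label{Rlip}
|R_{p_\theta}(t,\ell)-R_{p_{\theta'}}(t,\ell)|\le C\ell\,|\theta-\theta'|\qquad\text{for small }\theta,\theta' .
\end{equation}
Finally, the increments $d_1,d_2,d_3$ of the first component of a model on three consecutive intervals of length $\ell$ satisfy
\begin{equation}\label{three}
(d_1+d_3)/d_2=2\cosh(\sqrt\kappa\,\ell),
\end{equation}
because $t\mapsto\phi(t+\ell)-\phi(t)$ solves the same differential equation as $g$.

\begin{lemma}\label{linear}
Let $p_j$ be the normalization of $p$ on $[t_j-\rho_j,t_j+\rho_j]$. Suppose that
\[
\|R_{p_j}-R_{p_{\theta_j}}\|_{[-1,1]}\le M_j,\qquad 0<M_j\to0 .
\]
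Then $\theta_j\to0$. Along a subsequence, $(p_j-p_{\theta_j})/M_j$ converges uniformly to a limit of the form \eqref{tangent}, with $|\xi|\le12$ on $[-1,1]$.
\end{lemma}
\begin{proof}
By Lemma \ref{flat}, $\|R_{p_{\theta_j}}\|_{[-1,1]}\to0$. Identity \eqref{three} with $\ell=2/3$ gives $\kappa_j\to0$, since positivity of $g$ requires $\kappa_j>-\pi^2/4$. Then $R_{p_{\theta_j}}(0,1)\to0$ gives $\beta_j\to0$.

Consider the dyadic subintervals of $[-1,1]$. For an increasing function, a child carries a fraction $1/(1+e^{\pm R})$ of the increment on its parent. The logarithm of this fraction is $1$-Lipschitz in $R$. For large $j$ the fractions for $p_j$ and $p_{\theta_j}$ are at most $2/3$. So on an interval of generation $k$, the increments of each component of $p_j-p_{\theta_j}$ are at most $2k(2/3)^kM_j$ in absolute value. Since $\sum_k2k(2/3)^k=12$, the continuous functions $(p_j-p_{\theta_j})/M_j$ are equicontinuous and bounded by $12$. Let $(\xi,\eta)$ be a subsequential limit.

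Two adjacent grid intervals of the same level have equal distortion for $p_j$. By Lemma \ref{exact} the same is true for $p_{\theta_j}$. Lemmas \ref{sample} and \ref{variation} therefore give
\begin{equation}\label{lineq}
\mathcal L(m-a,a)=\mathcal L(m+a,a)\qquad\text{if }[m-2a,m+2a]\subset(-1,1).
\end{equation}
Mollifications of $(\xi,\eta)$ satisfy the same relation on slightly smaller intervals. For them, \eqref{Lsmooth} yields
\[
\mathcal L(m,a)=\frac{2a^{r+1}}{r+1}(r\xi'+\eta')(m)+\frac{a^{r+3}}{r+3}\Big(\frac r3\xi'''+\eta'''\Big)(m)+O(a^{r+5}).
\]
The terms of order $a^{r+2}$ in \eqref{lineq} show that $r\xi'+\eta'$ is constant. The second bracket then equals $-\frac{2r}3\xi'''$, and the terms of order $a^{r+4}$ give $\xi''''=0$. Hence the original $\xi$ is a polynomial of degree at most three, and $r\xi+\eta$ is affine. Both vanish at $\pm1$.
\end{proof}

\begin{lemma}\label{local}
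The pair $p$ is a model in a neighbourhood of $\tau$.
\end{lemma}
\begin{proof}
Let $E(t,\rho)$ be the infimum of $\|R_p-R_{p^0}\|_{[t-\rho,t+\rho]}$ over all models $p^0$ on that interval. It is increasing in $\rho$. Since $(\id,\id)$ is a model, Lemma \ref{flat} shows that $E(t,\rho)\to0$ as $(t,\rho)\to(\tau,0)$.

\smallskip\noindent
1. We have $E(t,\rho/2)\le E(t,\rho)/16$ for all $(t,\rho)$ close to $(\tau,0)$.

Suppose that this fails along a sequence $(t_j,\rho_j)\to(\tau,0)$. Then $M_j=2E(t_j,\rho_j)$ is positive and tends to zero. Choose $\theta_j$ as in Lemma \ref{linear}. By that lemma and \eqref{tangent} there are, along a subsequence, parameters $\theta_j'=\theta_j+O(M_j)$ with
\begin{equation}\label{better}
\sup_{[-1,1]}|p_j-p_{\theta_j'}|=o(M_j).
\end{equation}
We claim that $\|R_{p_j}-R_{p_{\theta_j'}}\|_{[-1/2,1/2]}=o(M_j)$. This contradicts $E(t_j,\rho_j/2)>M_j/32$.

Take any intervals $[s_j-\ell_j,s_j+\ell_j]\subset[-1/2,1/2]$. If $\ell_j$ is bounded away from zero, then \eqref{better} gives the required estimate at $(s_j,\ell_j)$. So assume $\ell_j\to0$. By \eqref{Rlip} we may replace $\theta_j'$ by $\theta_j$.

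Fix $K>1$. Apply Lemma \ref{linear} again, to the normalizations of $p_j$ and $p_{\theta_j}$ on $[s_j-K\ell_j,s_j+K\ell_j]$, with the same $M_j$. This is allowed, since in the original variable these intervals also shrink to $\tau$. If $\tilde\xi$ is the resulting polynomial, then along a subsequence
\[
\frac{(R_{p_j}-R_{p_{\theta_j}})(s_j,\ell_j)}{M_j}\to K\big(\tilde\xi(1/K)-2\tilde\xi(0)+\tilde\xi(-1/K)\big)\,(1,-r).
\]
The limit equals $K^{-1}\tilde\xi''(0)\,(1,-r)$, and $|\tilde\xi''(0)|=2|\tilde\xi(0)|\le24$. So every limit point of the left side has norm at most $24r/K$. As $K$ is arbitrary, the claim follows.

\smallskip\noindent
2. Near $\tau$, the function $\phi$ is smooth and $g=\phi'$ is a positive solution of $g''=\kappa g$.

By step 1, $E(t,\rho)=O(\rho^4)$ uniformly for $t$ near $\tau$. Put $d(t)=\phi(t+\ell/2)-\phi(t-\ell/2)$ and
\[
A(t)=\frac{d(t-\ell)+d(t+\ell)}{d(t)}=e^{-R_\phi(t-\ell/2,\ell)}+e^{R_\phi(t+\ell/2,\ell)} .
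\]
For a model this is independent of $t$, by \eqref{three}. Comparison with a model on $[t-3\ell,t+3\ell]$ gives $A(t')-A(t)=O(\ell^4)$ for $|t'-t|\le\ell$. Hence $A(t)=2+\kappa_\ell\ell^2+O(\ell^3)$ on a fixed neighbourhood of $\tau$, with $\kappa_\ell$ independent of $t$. In other words,
\[
\frac{d(t-\ell)-2d(t)+d(t+\ell)}{\ell^3}=(\kappa_\ell+O(\ell))\,\frac{d(t)}{\ell}.
\]
Testing against a nonzero nonnegative smooth function of compact support shows that $\kappa_\ell$ has a finite limit $\kappa$ as $\ell\to0$. So $\phi'''=\kappa\phi'$ in the sense of distributions. A zero of the nonnegative solution $g=\phi'$ would be a double zero. It would force $g\equiv0$, which is impossible.

\smallskip\noindent
3. Near $\tau$ we have $U'=Bg^{-r}$.

Shrink the neighbourhood so that $\|R_U\|\le\log2$ and $g$ is bounded away from zero. On a grid interval of level $n$, each outer quarter carries at least one ninth of the increment $\Delta U$. Lemma \ref{basic}(b) gives $e_n\ge cn^{-r}\Delta U$ with a fixed $c>0$. So $\Delta U=O(1/n)$ by Lemma \ref{flat}, and $U$ is Lipschitz.

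At each point $t$ where $U$ is differentiable, rescaling the grid intervals which contain $t$ gives $n^{1+r}e_n\to QU'(t)g(t)^r$. Hence $U'g^r$ equals a constant $B$ almost everywhere. It is positive because $U$ is strictly increasing.
\end{proof}

\begin{proposition}\label{rigid}
\emph{\textbf{(Rigidity of companders)}}
If (C) holds, then $\mu$ is of Student type.
\end{proposition}
\begin{proof}
Let $Z$ be the relatively closed set of points of $(0,1)$ near which $p$ is not a model. By Lemma \ref{local} it consists of rationals. On each component of its complement, $\kappa=g''/g$ and $B=U'g^r$ are constant, and $e_n=Bw_\kappa(1/n)$ for large $n$. By \eqref{wexp}, all components have the same $B$ and $\kappa$. At the ends of a component $g$ has positive limits, because it extends smoothly and $g^{-r}$ is integrable.

Suppose that $Z$ is not empty. By Baire's theorem it has an isolated point $\tau$, a rational with reduced denominator $k\ge2$. There are infinitely many $n$ for which exactly the fraction $1/k$ of the grid interval containing $\tau$ lies to the right of $\tau$. The same holds with left in place of right. We use these intervals three times.

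\smallskip\noindent
1. The function $\phi$ is continuous at $\tau$. Otherwise Lemma \ref{basic}(b) would give $e_n\ge c/n$ for these $n$.

\smallskip\noindent
2. The limits $g_\pm=g(\tau\pm)$ are equal. Otherwise we may assume by symmetry that $g_-<g_+$, and put the fraction $1/k$ on the right. Let $G(x)=g_\pm$ for $\pm x>0$. Rescaling these intervals gives
\[
Q=\lim_{n\to\infty}\frac{n^{1+r}e_n}{B}=\min_c\int_{1/k-1}^{1/k}\Big|x-\frac c{G(x)}\Big|^r dx .
\]
Let $m=1/k-1/2\le0$ be the midpoint, and take $c=g_-m$. The integrand is then at most $|x-m|^r$, whose integral is $Q$. If $m<0$, the inequality is strict for $x>0$. If $m=0$, the derivative of the integral at $c=0$ is $2^{-r}(1/g_--1/g_+)\ne0$. In both cases the minimum is less than $Q$, a contradiction.

\smallskip\noindent
3. The number $\delta=(g'(\tau+)-g'(\tau-))/g(\tau)$ is zero. Let $p^0$ be the model on the left of $\tau$, continued across $\tau$. On our grid intervals, both $p$ and $p^0$ have distortion $Bw_\kappa(1/n)$. Rescale these intervals to $[-1,1]$, so that $\tau$ becomes a fixed point $x_0\in(-1,1)$. Apply the same affine changes to both pairs, so that they tend to $(\id,\id)$. Lemma \ref{variation} applies with $M=1/(2n)$, $\xi'=\delta(x-x_0)_+$ and $\eta'=-r\xi'$. It gives
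\[
0=\delta\int_{x_0}^1\big(1-(1+r)|x|^r\big)(x-x_0)\,dx=-\delta\int_{|x_0|}^1x(1-x^r)\,dx .
\]
Hence $\delta=0$.

\smallskip
So the two models agree, which contradicts $\tau\in Z$. Thus $p$ is a model on $(0,1)$, and $g$ is positive on $[0,1]$. The measure $\mu$ is carried by $[\phi(0+),\phi(1-)]$ and has density $Bg^{-1-r}\circ\phi^{-1}$. By the computation in \eqref{Pg}, $g^2\circ\phi^{-1}$ has constant second derivative $2\kappa$.
\end{proof}

We now drop assumption (C). Let $\nu$ be the measure on $(0,1)$ with density $(X')^{r/(1+r)}$, where $X'$ is the derivative almost everywhere. By Lebesgue's differentiation theorem, $X'(F(x))=1/h(x)$ almost everywhere for the absolutely continuous part of $\mu$, and $X'(F(x))=0$ almost everywhere for the singular part. Hence
\[
\nu([F(a),F(b)])=\int_a^bh^{1/(1+r)}\,dx ,
\]
and $\nu$ has total mass $L$.

\begin{lemma}\label{lower}
Let $0<L<\infty$ and $n\ge1$. If
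\[
\liminf_{k\to\infty}\,(n2^k)^rD(\mu,q_{n,k},r)\le C_0,
\]
then for every $j\ge0$ all codecells of $q_{n,j}$ have the same $\nu$-measure.
\end{lemma}
\begin{proof}
Let $N=n2^j$. Each codecell $I$ of $q_{n,j}$ is divided into $2^{k-j}$ cells by $q_{n,k}$. Apply \eqref{zador} to $\mu$ conditioned on bounded intervals exhausting that codecell. This shows that the limit inferior is at least $QN^r\sum_I\nu(I)^{1+r}$. By strict convexity this exceeds $C_0$ unless all $\nu(I)$ equal $L/N$.
\end{proof}

We can now combine these results.

\begin{theorem}\label{main}
Let $r>1$ and let $\mu$ be non-atomic with finite $r$-th moment. The following are equivalent.
\begin{itemize}
\item[(a)] For all large $n$, every codecell of $q_n$ is the union of two codecells of $q_{2n}$, and also of three codecells of $q_{3n}$.
\item[(b)] $\mu$ is not singular, and for all large $n$ the bisection of $q_n$ is $q_{2n}$.
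\item[(c)] $0<L<\infty$, and for all large $n$ the sequence $(q_{n,k})_{k\ge0}$ is asymptotically optimal.
\item[(d)] Property (C) holds.
\item[(e)] $\mu$ is of Student type.
\end{itemize}
In this case (a)--(d) hold for all $n\ge1$, and every $q_n$ is optimal.
\end{theorem}
\begin{proof}
By Proposition \ref{student} and \eqref{wexp}, (e) implies all other assertions. By Proposition \ref{rigid}, (d) implies (e). It remains to derive (d) from each of (a), (b) and (c). All levels below are taken to be large.

\smallskip\noindent
1. Assume (a). By Lemma \ref{thresholds}, $v(i,j)=u_{i,i+j}$ is strictly increasing in $i\ge1$ and strictly decreasing in $j\ge1$. By (a), $v(ki,kj)=v(i,j)$ whenever $k$ is a product of twos and threes. Quotients of such numbers are dense in $(0,\infty)$. If $i/j<i'/j'$, choose two of them with $j'/j<k/k'<i'/i$. Then
\[
v(i,j)=v(ki,kj)<v(k'i',k'j')=v(i',j').
\]
Thus $i/n<i'/n'$ implies $u_{i,n}<u_{i',n'}$.

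If $0<i/n=i'/n'<1$, both points lie between $u_{ki-1,kn}$ and $u_{ki+1,kn}$ for every $k$. So they coincide, by Lemma \ref{thresholds}. Hence $U(i/n)=u_{i,n}$ defines a strictly increasing function on the rationals of $[0,1]$ with dense range. It extends to a homeomorphism.

\smallskip\noindent
2. Assume (b). Let $I_n(u)$ be the codecell of level $n$ containing $u$, and put $f_n(u)=e_n^{1/(1+r)}/|I_n(u)|$. Where $X$ is differentiable, we have
\[
f_n(u)\to Q^{1/(1+r)}X'(u)^{r/(1+r)}.
\]
Moreover $W_X(I)\le|I|(\osc_IX)^r$, with the oscillation taken over the interior of $I$. This gives $f_n^{(1+r)/r}\le|I_n|^{-1}\osc_{I_n}X$. So the $f_n$ are bounded in $L^{(1+r)/r}$ on compact subintervals of $(0,1)$ for large $n$, and they converge there in $L^1$.

Let $I$ be a codecell of level $n$ other than the first and the last. It consists of $2^k$ codecells of level $2^kn$, so that
\[
Q^{1/(1+r)}\nu(I)=\lim_{k\to\infty}2^ke_{2^kn}^{1/(1+r)} .
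\]
All these codecells thus have the same finite $\nu$-measure $\lambda_n$, and $\lambda_{2n}=\lambda_n/2$. Up to an endpoint, the first codecell of level $n$ is the union of the second codecells of the levels $2^kn$, $k\ge1$. Hence it has measure $\lambda_n$ too, and so does the last one. Therefore $L=n\lambda_n<\infty$, and $L>0$ because $\mu$ is not singular. We obtain
\begin{equation}\label{nuequal}
\nu((0,u_{i,n}))=Li/n\qquad\text{for all large }n\text{ and all }i .
\end{equation}
Every subinterval of $(0,1)$ contains a codecell of large level. So $u\mapsto\nu((0,u))/L$ is a homeomorphism of $[0,1]$, and its inverse satisfies (C).

\smallskip\noindent
3. Assume (c). Lemma \ref{lower} with $j=0$ gives \eqref{nuequal}, and we conclude as in step 2.
\end{proof}

\section{High-rate quantization of smooth densities}

Suppose that on some interval $\mu$ has a positive $C^\infty$ density $h$. On this interval let $\phi$ be the inverse of a primitive of $h^{1/(1+r)}$. Put $g=\phi'$ and $U=F\circ\phi$, so that $U'=g^{-r}$. As in \eqref{Pg},
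\[
\kappa:=g''/g=\tfrac12\big(h^{-2/(1+r)}\big)''\circ\phi ,
\]
which is now a function. It is constant exactly when $h^{-2/(1+r)}$ is a polynomial of degree at most two.

\begin{lemma}\label{expansion}
There is a smooth function $T$ such that, locally uniformly in $m$,
\[
V(m-\ell/2,m+\ell/2)=Q\ell^{1+r}\big(1-b_r\kappa(m)\ell^2+T(m)\ell^4+O(\ell^6)\big).
\]
\end{lemma}
\begin{proof}
Write the codepoint as $\phi(m+\ell z)$. Then $V/\ell^{1+r}$ is the minimum over $z$ of
\[
\int_{-1/2}^{1/2}|x-z|^rH\,dx,\qquad H=\bigg(\frac{\int_0^1g(m+\ell z+v\ell(x-z))\,dv}{g(m+\ell x)}\bigg)^{r}.
\]
Split the integral at $z$ and map each part affinely onto $[0,1]$. This shows that it is smooth in $(z,m,\ell)$ for $|z|<1/2$. For $\ell=0$ it has the nondegenerate minimum $Q$ at $z=0$. The implicit function theorem gives a smooth critical point, which is the minimizer by convexity in the codepoint. The minimum is therefore smooth in $(m,\ell)$. It is even in $\ell$, by the substitution $(x,z,\ell)\mapsto(-x,-z,-\ell)$.

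Now replace $g$ by the solution of $g_0''=\kappa(m)g_0$ with the same value and derivative at $m$. This changes $H$ by a factor $1+O(\ell^3)$. So the coefficient of $\ell^2$ is given by Lemma \ref{exact} and \eqref{wexp}.
\end{proof}

For smooth densities, bisection fails for each individual starting level.

\begin{theorem}\label{bisect}
Let $L<\infty$. Suppose that on some open interval $\mu$ has a positive $C^\infty$ density $h$ for which $h^{-2/(1+r)}$ is not a polynomial of degree at most two. Then for every $n\ge1$,
\[
\liminf_{k\to\infty}\,(n2^k)^rD(\mu,q_{n,k},r)>C_0 .
\]
In particular this holds for the Gaussian, Laplace and exponential distributions.
\end{theorem}
\begin{proof}
Otherwise, by Lemma \ref{lower}, the codecells of $q_{n,j}$ inside the interval all have length $\ell=L/(n2^j)$ in the variable $t$. Fix $t_0$. For large $j$ consider the two halves of a codecell of $q_{n,j-1}$ containing $t_0$, with midpoints $m$ and $m+\ell$. They have equal distortion. Lemma \ref{expansion} gives $\kappa(m+\ell)-\kappa(m)=O(\ell^2)$, and so $\kappa'(t_0)=0$. Hence $\kappa$ is constant, a contradiction.
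\end{proof}

The Gersho quantizers themselves do much better. Their loss measures the deviation of $\mu$ from the Student type.

\begin{theorem}\label{price}
Let $\mu$ be carried by a compact interval on which it has a positive $C^\infty$ density $h$. Let $\Var(\kappa)$ be the variance of $\frac12(h^{-2/(1+r)})''$ under the probability density $h^{1/(1+r)}/L$. Then
\[
\frac{D(\mu,q_n,r)}{D_{n,r}(\mu)}=1+\frac{r(r+1)}{72(r+3)^2}\Var(\kappa)\Big(\frac Ln\Big)^4+o(n^{-4}).
\]
For the quantizers whose codecells have equal integrals of $h^{1/(1+r)}$, the same formula holds with the coefficient multiplied by $(1+r/2)^2$.
\end{theorem}
\begin{proof}
We work with $t\in[0,L]$. Extending $h$ smoothly, we see that Lemma \ref{expansion} holds uniformly. Also $V(J)$ lies between fixed positive multiples of $|J|^{1+r}$. Put $S=-b_r\kappa$ and $\varepsilon=L/n$. Write $S_J$ for the mean of $S$ over $J$, and $\bar S$ for its mean over $[0,L]$. With $\tilde T=T-S''/24$ and $\ell=|J|$ we have
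\[
V(J)=Q\ell^{1+r}\big(1+S_J\ell^2+\tilde T_J\ell^4+O(\ell^6)\big).
\]

\smallskip\noindent
1. We expand the distortion $D$ of a partition into intervals $J_i$ of lengths $\varepsilon(1+y_i)$, with $y_i$ bounded. Let $\langle\cdot\rangle$ denote the average over $i$. Then $\langle y\rangle=0$. The averages $\langle(1+y)S_J\rangle=\bar S$ and $\langle(1+y)\tilde T_J\rangle$ do not depend on the partition. Hence
\begin{equation}\label{Dexp}
\begin{split}
\frac{D}{nQ\varepsilon^{1+r}}=K_n&+\big\langle G(y)+(r+2)\varepsilon^2(S_J-\bar S)y\big\rangle\\
&+O\big(\varepsilon^2\langle y^2\rangle+\varepsilon^4\langle|y|\rangle+\varepsilon^6\big).
\end{split}
\end{equation}
Here $K_n\to1$ is independent of the partition, and $G(y)=(1+y)^{1+r}-1-(1+r)y$. On bounded subsets of $[-1,\infty)$ we have $G(y)\ge cy^2$ with some $c>0$.

Suppose moreover that $\langle y^2\rangle=O(\varepsilon^4)$. Then $\max_i|y_i|\to0$, and all thresholds are within $O(\varepsilon^2)$ of the equidistant ones. Let $s_i$ be the value of $S_{J_i}-\bar S$ for the equidistant partition. Completing the square in \eqref{Dexp} gives
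\begin{equation}\label{square}
\frac{D}{nQ\varepsilon^{1+r}}=K_n+\frac{r(r+1)}2\big\langle(y-y^*)^2-(y^*)^2\big\rangle+o(\varepsilon^4),
\end{equation}
where $y_i^*=-\frac{r+2}{r(r+1)}\varepsilon^2s_i$.

\smallskip\noindent
2. Consider an optimal partition. Its largest length $\ell$ tends to zero. Halving that cell saves at least a fixed multiple of $\ell^{1+r}$. Among the other cells there are two adjacent ones of total length $O(\varepsilon)$, and merging them costs $O(\varepsilon^{1+r})$. Optimality thus gives $\ell=O(\varepsilon)$, so that \eqref{Dexp} applies.

Comparison with $y=0$ yields $\langle y^2\rangle=O(\varepsilon^4)$. Since $\langle s\rangle=0$, the vector $y^*$ defines a partition. Hence the optimal value is given by \eqref{square} with $y=y^*$.

\smallskip\noindent
3. For $q_n$ all lengths are comparable to $\varepsilon$, and
\[
(1+y_i)\Big(1+\frac{S_{J_i}|J_i|^2}{1+r}+O(\varepsilon^4)\Big)
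\]
is independent of $i$. This gives first $y_i=O(\varepsilon^2)$, and then $y_i=-\varepsilon^2s_i/(1+r)+O(\varepsilon^4)$. So $y_i-y_i^*=\frac{2}{r(r+1)}\varepsilon^2s_i+O(\varepsilon^4)$. As $\langle s^2\rangle\to b_r^2\Var(\kappa)$, relation \eqref{square} gives the relative excess
\[
\frac{2b_r^2}{r(r+1)}\Var(\kappa)\,\varepsilon^4+o(\varepsilon^4).
\]
This is the first assertion. The second follows by taking $y=0$.
\end{proof}

\section{Concluding remarks}

\begin{remark}
In Theorem \ref{main} it is not enough to consider the multiples of a fixed integer $k\ge2$. Let $h$ be a nonconstant step density on $k$ adjacent intervals with equal integrals of $h^{1/(1+r)}$. If $k$ divides $n$, then $q_n$ divides each step evenly, so these quantizers are nested. Likewise the quantizers $q_{2^j}$ of the middle-third Cantor distribution are nested. The remaining levels are what removes the rational points in Proposition \ref{rigid}.
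\end{remark}

\begin{remark}
Theorems \ref{main} and \ref{bisect} show that the bisection algorithm of \cite{Kr} does not in general produce Gersho quantizers. The step in the proof of \cite[Theorem 3.10]{Kr} which counts codecells by nesting therefore needs a different argument. We neither use nor dispute the conclusion of that theorem.
\end{remark}

\begin{remark}
Remark 1.3 of \cite{Kr} observes that Gersho quantizers are optimal for the uniform distribution but not in general. For the densities of Theorem \ref{price} there are exactly two possibilities. Either $\mu$ is of Student type and every $q_n$ is optimal, or only finitely many $q_n$ are optimal. We do not know whether optimality of all $q_n$ forces the Student type without a smoothness assumption.
\end{remark}

\begin{remark}
For singular distributions our proof uses both doubling and tripling of the level. We have not decided whether a singular distribution can satisfy $q_{n,1}=q_{2n}$ for all large $n$.
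\end{remark}

\end{document}
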